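\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cN}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\fT}{\mathfrak T}
\newcommand{\fR}{\mathfrak R}
\newcommand{\tr}{\operatorname{tr}}

\title{Multilevel Kernel Ridge Fr\'echet Regression:\\
Minimax Rates and the Resolution Dimension of the Response Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

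\begin{document}
\maketitle

\begin{abstract}
Kernel ridge Fr\'echet regression predicts an object in a metric space by
smoothing squared distances with one set of weights. For eigenvalue decay
$j^{-q}$, a source condition of order $r$ on the distance contrasts, and
quadratic curvature, Seo, Kim and Kim proved the squared-error rate
$n^{-(\alpha-1)/\alpha}$ when $\alpha=qr>2$. Their result requires spectral
gaps and eigenfunction moments. We split the contrasts into levels, give each
level its own ridge parameter, and prove a finite-sample risk bound that needs
neither requirement. The resulting rate depends on a resolution dimension $\nu$
of the response space and is polynomially faster for every finite $\nu$. Its
exponent has three regimes, each minimax optimal. For distributions on an
interval with an atomless target, and for five-taxon trees, the same source
condition yields the scalar rate $n^{-\alpha/(\alpha+1)}$ for all $\alpha>1$.
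For distributions, no Fr\'echet mean with response-independent weights attains
this rate. Our lower bounds hold for any number of unlabeled covariates.
\end{abstract}

\section{Introduction}

Distributions, covariance matrices and phylogenetic trees are responses whose
natural structure is a metric. Fr\'echet regression \citep{PM} predicts such a
response by minimizing a weighted sum of squared distances to the observations.
Risk bounds for local weights are given by \citet{Sch22,Sch26} and \citet{IK},
and kernel weights are studied by \citet{BLX}.

The closest work to ours is \citet{SKK}. Their semi-supervised kernel ridge
Fr\'echet regression (SS-KRFR) uses $s$ spectral features learned from $N$
covariates, of which $n$ are labeled. With curvature exponent $\beta_M$ and
exact minimization, their main theorem bounds the risk by
$O_p(\rho^{2/(\beta_M-1)}+\rho^2)$, where
\begin{equation}\label{eq:old}
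 \rho=b_{r,s}+\sqrt{\frac sn}+G_{r,s}\frac{\xi}{\lambda_s+\xi}
      +\frac{G_{r,s}}{\sqrt N(\lambda_s-\lambda_{s+1})}.
\end{equation}
Here $\lambda_j$ are the kernel eigenvalues, $\xi$ is the ridge, $B_r$ is the
source radius, $b_{r,s}^2=B_r^2\sum_{j>s}\lambda_j^r$ and
$G_{r,s}=B_r\lambda_s^{(r-1)/2}$. They refine the last term under eighth moments
of the eigenfunctions and relative spectral gaps. For $\lambda_j\asymp j^{-q}$,
$\alpha:=qr$ and $\beta_M=2$, this gives $n^{-(\alpha-1)/\alpha}$ if $\alpha>2$,
and $n^{-(\alpha-1)/2}$ up to logarithms if $1<\alpha\le2$.

The optimal rate for scalar responses is $n^{-\alpha/(\alpha+1)}$ \citep{CDV}.
It extends to Hilbert responses under a vector-valued source condition
\citep{LMMG,SKK}, which sums squared source norms over all response directions.
The condition behind \eqref{eq:old} is weaker, since it bounds each contrast
separately. We ask which rates are attainable under this weaker condition. The
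answer depends on the response space, because a large family of contrasts can
often be split into a few components with large noise and many components with
small noise. These two kinds call for different amounts of smoothing.

Two ingredients of our method have known origins. Splitting a target into levels
is the idea behind chaining \citep{Dud} and multilevel Monte Carlo \citep{Hei}.
\citet{JLBY} use level-dependent ridge parameters to learn linear operators
between Hilbert spaces, under a Hilbert--Schmidt source condition and an
embedding assumption. Adding the query to the design is due to \citet{Vov} and
\citet{AW}. Our analysis of that step by exchangeability follows \citet{FW} and
\citet{MVZ}; see \citet{JGR} for its use with misspecified kernels.

\subsection{Contribution}

\begin{itemize}[leftmargin=*,itemsep=0.25em]
\item \textbf{A bound without spectral conditions.}
Theorem~\ref{thm:main} bounds the expected risk of a multilevel estimator at
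every sample size. With a single level it already removes the last two terms of
\eqref{eq:old}, along with all gap and eigenfunction assumptions.

\item \textbf{Faster rates.}
Theorem~\ref{thm:rate} improves the exponent $(\alpha-1)/\alpha$ whenever the
resolution dimension is finite. We bound this dimension for matrices,
distributions, and trees with any number of taxa. The scalar rate follows for
all three response spaces in the experiments of \citet{SKK}.

\item \textbf{Optimality.}
Theorem~\ref{thm:lower} shows that the exponents are sharp.
Theorem~\ref{thm:weighted} shows that the gain cannot come from a better
analysis of SS-KRFR itself.
\end{itemize}

\section{Multilevel Estimation and Its Guarantees}

\subsection{Data and Target}

Let $\cX$ and $(\cY,d)$ be Polish spaces. We observe independent copies
$(X_i,Y_i)$, $1\le i\le n$, of $(X,Y)$, and possibly further independent
covariates $X_{n+1},\dots,X_N$. The query $X_0\sim\bbP_X$ is independent of the
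data. Conditional statements hold on a Borel set $\cX_0$ with $\bbP_X(\cX_0)=1$.
The target $m_\oplus(x)$ minimizes $M_\oplus(y,x):=\E[d^2(y,Y)\mid X=x]$. Put
\[
 \Delta_\oplus(y,x):=M_\oplus(y,x)-M_\oplus(m_\oplus(x),x),\qquad
 \fR(\widehat m):=\int d^2(\widehat m(x),m_\oplus(x))\,d\bbP_X(x).
\]

\subsection{Contrasts and Spectral Quantities}

For $g:\cY\to\R$ write $Hg(x):=\E[g(Y)\mid X=x]$ and $\dot Hg:=Hg-\E g(Y)$. The
\emph{contrast} of a pair $t=(z,y)$ with $y\ne z$ is
\[
 \psi_{z,y}(v):=\frac{d^2(y,v)-d^2(z,v)}{d(y,z)}.
\]
\citet{SKK} subtract the constant $d(y,z)$, which affects none of the conditions
below. The relevant pairs form the set
$\fT:=\{(z,y):z\in m_\oplus(\cX_0),\ y\ne z\}$.

Let $\kappa$ be a kernel on $\cX$. In its reproducing kernel Hilbert space put
$K_x^0:=\kappa(x,\cdot)-\E\kappa(X,\cdot)$ and $T:=\E[K_X^0\otimes K_X^0]$. Let
$\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $T$, with
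orthonormal eigenvectors $e_j$. The functions
$\phi_j(x):=\lambda_j^{-1/2}\langle e_j,K_x^0\rangle$ are orthonormal in
$L^2(\bbP_X)$. Fix $0<r\le1$ and $B_r>0$, and define the \emph{source norm} by
\[
 \|f\|_r^2:=\sum_j\lambda_j^{-r}\langle f,\phi_j\rangle_{L^2}^2
\]
on the closed span of the $\phi_j$, and by $\infty$ elsewhere. We call $z\in\cY$
a \emph{source point} if $\|\dot H\psi_{z,y}\|_r\le B_r$ for all $y\ne z$. For
$\xi>0$ and $k\in\{0,1,\dots,\infty\}$, set
\[
 \cN(\xi):=\sum_j\frac{\lambda_j}{\lambda_j+\xi},\qquad
 \Lambda_k(\xi):=\sum_{j\le k}(\lambda_j\wedge\xi)^r .
\]

\subsection{Multilevel Kernel Ridge Fr\'echet Regression}

\paragraph{Weights.}
Given a query $x$, let $\mathbf K$ be the Gram matrix of $(x,X_1,\dots,X_n)$,
indexed by $0,\dots,n$. Put $\mathbf P:=\mathbf1\mathbf1^\top/(n+1)$ and
$\mathbf K_0:=(\mathbf I-\mathbf P)\mathbf K(\mathbf I-\mathbf P)$. Define
\begin{equation}\label{eq:weights}
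 \mathbf S:=\mathbf P+\mathbf K_0\{\mathbf K_0+(n+1)\xi\mathbf I\}^{-1},\qquad
 a_i^\xi(x):=S_{0i}+\frac{S_{00}}n\quad(1\le i\le n).
\end{equation}
These weights sum to one. They are kernel ridge weights with a free intercept,
shrunk toward $1/n$ by the leverage $S_{00}$ of the query. No unlabeled data are
needed. Pooled spectral features give the same bounds
(Remark~\ref{rem:pooled}).

\paragraph{Levels.}
A \emph{resolution} is a family of Borel functions $\psi^l_{z,y}:\cY\to\R$, for
$l\ge0$ and $y\ne z$, with $\psi^l_{y,z}=-\psi^l_{z,y}$. It is fixed in advance
and is meant to decompose $\psi_{z,y}$. Given a depth $J$ and ridges
$\xi_0,\dots,\xi_J$, we estimate $H\psi_{z,y}(x)$ by
\[
 \widehat C(z,y;x):=\sum_{l=0}^J\sum_{i=1}^na_i^{\xi_l}(x)\,\psi^l_{z,y}(Y_i).
\]

\paragraph{Prediction.}
The estimator $\widehat m$ is a measurable solution of one of two rules.
\begin{enumerate}[label=(\Alph*),leftmargin=*]
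\item If $\psi^l_{z,y}=\{D_l(y,\cdot)-D_l(z,\cdot)\}/d(y,z)$ for some functions
$D_l$, minimize
$\widehat M(y,x):=\sum_{l\le J}\sum_ia_i^{\xi_l}(x)D_l(y,Y_i)$ to within $1/n$.
\item For a general resolution, minimize the steepest estimated descent
$\widehat G(z,x):=0\vee\sup_{y\ne z}\widehat C(y,z;x)$ to within $1/n$.
\end{enumerate}
Rule (B) is in the spirit of estimation by pairwise tests \citep{Bir}.
Measurable solutions exist for all resolutions constructed here
(Appendix~\ref{app:prelim}).

\subsection{Assumptions}

The \emph{noise constant} $\Gamma(\mathcal F)$ of a class of functions on $\cY$
is the least $C$ such that
\[
 \Big\|\sup_{g\in\mathcal F}\Big|\sum_ia_i\{g(Y_i)-Hg(x_i)\}\Big|\Big\|_{L^2}
 \le C\|a\|_2
\]
for all finite sequences $a_i\in\R$, $x_i\in\cX_0$ and independent
$Y_i\sim\bbP_{Y\mid X=x_i}$. The following conditions are those of \citet{SKK},
under the same labels. We split their (R1) into two parts.

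\begin{description}[leftmargin=3.4em,style=sameline,itemsep=0.1em]
\item[(M1)] For some $y_*\in\cY$,
$\sigma_*^2:=\sup_{x\in\cX_0}M_\oplus(y_*,x)<\infty$.
\item[(M2)] The minimizer $m_\oplus(x)$ exists, is unique, and is Borel in $x$.
\item[(M3)] For each $\eta>0$, $\Delta_\oplus(y,x)$ is bounded away from zero on
$\{(y,x):x\in\cX_0,\ d(y,m_\oplus(x))\ge\eta\}$. For some $c_M,\eta_M>0$ and
$\beta_M>1$, it is at least $c_Md(y,m_\oplus(x))^{\beta_M}$ whenever this
distance is below $\eta_M$.
\item[(K1)] The kernel is bounded, continuous and positive definite.
\item[(R1a)] Every point of $m_\oplus(\cX_0)$ is a source point.
\item[(R1b)] $\sum_j\lambda_j^r<\infty$.
\item[(R2)] $\Gamma(\{\psi_t:t\in\fT\})\le C_M<\infty$.
\end{description}
In a Hadamard space (a complete CAT(0) space), (M3) holds with $\beta_M=2$ and
$c_M=1$ \citep{Stu}. We never use the spectral conditions (K2)--(K5) of
\citet{SKK}.

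The general bound is stated for a resolution with \emph{sizes} $w_l$,
\emph{ranks} $k_l\le\infty$ and \emph{radius} $B$, in the following sense. We
verify these conditions in each application.

\begin{description}[leftmargin=3.4em,style=sameline,itemsep=0.1em]
\item[(L1)] For $t\in\fT$, on $\cX_0$ we have $H\psi_t=\sum_lH\psi_t^l$ and
$|\dot H\psi_t^l|\le w_l$. For $l\ge1$, also $|H\psi^l_t|\le w_l$.
\item[(L2)] For each $l$, the functions $\dot H\psi_t^l$, $t\in\fT$, have source
norm at most $B$ and span a space of dimension at most $k_l$.
\item[(L3)] For each $l$, $\Gamma(\{\psi_t^l:t\in\fT\})\le w_l$.
\end{description}

\subsection{Risk Bounds}

Define
\begin{equation}\label{eq:rho}
 \rho_n:=\frac1{\sqrt n}
 +\sum_{l=0}^J\bigg\{B\sqrt{\Lambda_{k_l}(\xi_l)}
      +w_l\sqrt{\frac{1+\cN(\xi_l)}n}\bigg\}+\sum_{l>J}w_l .
\end{equation}
The bias of a level grows with its rank, and its noise grows with its size.

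\begin{theorem}\label{thm:main}
Assume (M1)--(M3), (K1) and (L1)--(L3). For all $n\ge1$, $J\ge0$ and
$\xi_0,\dots,\xi_J>0$,
\[
 \E\,\fR(\widehat m)\le C\big(\rho_n^{2/(\beta_M-1)}+\rho_n^2\big),
\]
where $C$ depends only on the quantities in (M1) and (M3).
\end{theorem}

\begin{corollary}[One level]\label{cor:one}
Assume (M1)--(M3), (K1), (R1a), (R1b) and (R2). Use rule (A) with $J=0$,
$D_0=d^2$ and $\xi_0=n^{-1/r}$. Then Theorem~\ref{thm:main} holds with
\[
 \rho_n\le C\min_{s\ge1}\big(b_{r,s}+\sqrt{s/n}\big),
\]
where $C$ depends only on $B_r$, $C_M$ and $\sigma_*$.
\end{corollary}

Thus only the first two terms of \eqref{eq:old} remain, at their best cutoff. If
$\lambda_j\lesssim j^{-q}$, then $\rho_n^2\lesssim n^{-(\alpha-1)/\alpha}$ for
every $\alpha>1$.

\subsection{Geometric Refinement}

\begin{definition}
The model has \emph{resolution dimension at most} $\nu\ge0$ if some resolution,
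with a measurable solution of (A) or (B), satisfies (L1)--(L3) with
$w_l\le A\theta^l$ and $k_l\le A\theta^{-l\nu}$ for constants $A<\infty$ and
$0<\theta<1$.
\end{definition}

Informally, about $u^{-\nu}$ functions describe the part of the contrasts that
has size $u$. Put
\begin{equation}\label{eq:gamma}
 \gamma(\alpha,\nu):=
 \begin{cases}
  \dfrac{\alpha}{\alpha+1},&\text{(I)}\quad\ \ \nu\le2\alpha,\\[3mm]
  \dfrac{2\alpha}{\nu+2},&\text{(II)}\quad\ \nu>2\alpha
      \text{ and }\nu(\alpha-1)\le2,\\[3mm]
  \dfrac{\alpha-1}{\alpha-2/\nu},&\text{(III)}\quad\nu>2\alpha
      \text{ and }\nu(\alpha-1)>2.
 \end{cases}
\end{equation}
Let $J$ be the largest $l$ with $\theta^l\ge n^{-\gamma/2}$. Take
$\xi_l=s_l^{-q}$, where
\begin{equation}\label{eq:tuning}
 s_l:=\begin{cases}
  (n\theta^{-2l})^{1/\alpha}&\text{in regime (III), if }
       \theta^l<n^{-1/(\nu\alpha-2)},\\
  (n\theta^{-(2+\nu)l})^{1/(\alpha+1)}&\text{otherwise.}
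 \end{cases}
\end{equation}
Finer levels therefore receive less regularization.

\begin{theorem}\label{thm:rate}
Assume (M1)--(M3), (K1), $\lambda_j\lesssim j^{-q}$ with $q>1$, and resolution
dimension at most $\nu$. With the tuning above, Theorem~\ref{thm:main} holds with
\[
 \rho_n^2\lesssim n^{-\gamma(\alpha,\nu)}\quad(\nu\ne2\alpha),\qquad
 \rho_n^2\lesssim n^{-\gamma(\alpha,\nu)}\log^2(en)\quad(\nu=2\alpha).
\]
If $\beta_M=2$, the same bounds hold for $\E\,\fR(\widehat m)$.
\end{theorem}

The exponent $\gamma(\alpha,\nu)$ exceeds $(\alpha-1)_+/\alpha$ for every finite
$\nu$ and tends to it as $\nu\to\infty$. It is positive even for $\alpha\le1$,
where (R1b) can fail.

Let $\mathcal W$ be the distributions on $[0,1]$ with the $2$-Wasserstein metric.
Let $\mathbb T_p$ be the space of unrooted trees on $p\ge4$ taxa with fixed
pendant lengths \citep{BHV}. Put $\|g\|_*:=\sup_v|g(v)|/\{1+d(v,y_*)\}$.

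\begin{proposition}\label{prop:spaces}
Under (M1), (M2) and (R1a), the resolution dimension is at most
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=0.1em]
\item $0$ for closed convex subsets of a Euclidean space, including
log-Euclidean positive-definite matrices;
\item $2$ for $\mathcal W$, if some source point is atomless, as when
$m_\oplus(x)$ is atomless for one $x\in\cX_0$;
\item any $\nu>1$ for the Euclidean cone over a finite metric graph with no cycle
shorter than $2\pi$, including $\mathbb T_4$ and $\mathbb T_5$;
\item any $\nu>p-4$ for $\mathbb T_p$, if all points are source points;
\item any $\nu>\nu_0$ for a general $\cY$, if all points are source points and
the class $\{\psi_{z,y}-\psi_{z,y}(y_*):y\ne z\}$ has $\|\cdot\|_*$-covering
numbers $O(\epsilon^{-\nu_0})$.
\end{enumerate}
The resolutions do not depend on the law of $(X,Y)$. Their constants depend only
on $\cY$, $y_*$, $\nu$, $\sigma_*$ and $B_r$.
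\end{proposition}

\begin{corollary}[Scalar rates]\label{cor:scalar}
Assume (M1), (M2), (K1), (R1a) and $\lambda_j\lesssim j^{-q}$ with $q>1$. Then
\[
 \E\,\fR(\widehat m)\lesssim n^{-\alpha/(\alpha+1)}
\]
in case (a) for $\alpha>0$, in case (b) for $\alpha>1$, in case (c) for
$\alpha>1/2$, and in case (d) for $\alpha>(p-4)/2$.
\end{corollary}

Condition (R2) is not assumed here. When $\lambda_j\asymp j^{-q}$, (R1b) is
equivalent to $\alpha>1$, so cases (a)--(c) cover every smoothness allowed by
\citet{SKK}. At $\alpha=5/2$, the value in their tree example, the rate improves
from $n^{-3/5}$ to $n^{-5/7}$. At $\alpha=3/2$ it improves from about $n^{-1/4}$
to $n^{-3/5}$. For $\mathcal W$ the estimator is explicit: smooth each Haar level
of the quantile functions with its own ridge, add the levels, and project onto
the set of quantile functions.

\section{Minimax Optimality}

We use one regular design. Let $X$ be uniform on $\{-1,1\}^{\mathbb N}$. For
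$j=\sum_{i\ge1}j_i2^{i-1}$ in binary, put $\phi_j(x):=\prod_ix_i^{j_i}$, and set
\[
 \kappa(x,x'):=\sum_{j\ge1}j^{-q}\phi_j(x)\phi_j(x'),\qquad q>1.
\]
Then $\lambda_j=j^{-q}$ and $|\phi_j|=1$, so the eigenfunction and relative-gap
conditions of \citet{SKK} hold.

For a Hadamard space $\cY$ with base point $y_*$, let $\mathcal P(\cY)$ be the
set of laws with this design such that $d(Y,y_*)\le1$, (M2) holds, (R2) holds
with $C_M=2$, and all points are source points with $B_r=1$. Define
\[
 \mathfrak M_{n,N}(\cY):=\inf_{\widehat m}\sup_{\mathcal P(\cY)}
 \E\,\fR(\widehat m).
\]
The infimum is over all estimators based on $n$ labeled pairs and $N-n$ unlabeled
covariates. For $\nu>0$ consider the following compact convex subset of $\ell^2$,
with base point $0$:
\[
 \cY_\nu:=\big\{(y_l)_{l\ge0}:\ y_l\in\R^{\lceil2^{l\nu}\rceil},\
 \|y_l\|\le2^{-l-1}\big\}.
\]

\begin{theorem}\label{thm:lower}
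The following hold uniformly over $N\ge n$.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=0.1em]
\item Every Hadamard space with at least two points has
$\mathfrak M_{n,N}\gtrsim n^{-\alpha/(\alpha+1)}$.
\item Models in $\mathcal P(\cY_\nu)$ have resolution dimension at most $\nu$,
and $\mathfrak M_{n,N}(\cY_\nu)\asymp n^{-\gamma(\alpha,\nu)}$. If $\nu=2\alpha$,
the upper bound has an extra factor $\log^2(en)$.
\item The unit ball of $\ell^2$, with base point $0$, has
$\mathfrak M_{n,N}\asymp n^{-(\alpha-1)_+/\alpha}$.
\end{enumerate}
\end{theorem}

Parts (i), (ii) and (iii) show that the exponents in Corollary~\ref{cor:scalar},
Theorem~\ref{thm:rate} and Corollary~\ref{cor:one}, respectively, are sharp under
quadratic curvature.

\paragraph{Why use several levels?}
Call $\widehat m$ a \emph{weighted Fr\'echet mean} if $\widehat m(x)$ minimizes
$\sum_{i\le n}a_i(x)d^2(y,Y_i)$, where the $a_i(x)$ are measurable functions of
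$(x,X_1,\dots,X_N)$ that sum to one. The weights may be negative. This includes
SS-KRFR with any kernel, rank and ridge chosen without the responses.

\begin{theorem}\label{thm:weighted}
Let $\gamma_1:=\max\{2\alpha/(2\alpha+3),\,(\alpha-1)/\alpha\}$. There are $c>0$
and $n_0$, depending only on $\alpha$, such that for $N\ge n\ge n_0$ every
weighted Fr\'echet mean in $\mathcal W$ satisfies
\[
 \sup_{\mathcal P(\mathcal W)}
 \bbP\big\{\fR(\widehat m)\ge c\,n^{-\gamma_1}\big\}\ge c .
\]
\end{theorem}

Since $\gamma_1<\alpha/(\alpha+1)$, weighted Fr\'echet means are polynomially
suboptimal in $\mathcal W$ for all $\alpha>1$. For $\alpha\ge3$, the rate proved
by \citet{SKK} is the exact worst-case rate of their estimator there.

\section{Discussion}

Under a source condition on individual contrasts, the attainable rate is set by
how quickly the contrasts decay across scales of the response space. Unlabeled
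covariates do not change the minimax exponents found here, though they may still
help in finite samples or for particular laws.

Several questions remain. Our tuning uses $q$ and $r$, as does that of
\citet{SKK}. Cases (d) and (e) of Proposition~\ref{prop:spaces} impose the source
bound at all points, which is more than (R1a), and we make no claim about the
cost of computing rule (B). The lower bounds concern $\beta_M=2$ and leave a
logarithmic gap at $\nu=2\alpha$. We do not know the exact rate for $\mathbb T_p$
when $\alpha\le(p-4)/2$.

\begin{thebibliography}{99}\small
\bibitem[Azoury and Warmuth(2001)]{AW} K.~Azoury and M.~Warmuth. Relative loss
bounds for on-line density estimation with the exponential family of
distributions. \emph{Mach. Learn.}, 43, 2001.
\bibitem[Bhattacharjee et~al.(2025)]{BLX} S.~Bhattacharjee, B.~Li and L.~Xue.
Nonlinear global Fr\'echet regression for random objects via weak conditional
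expectation. \emph{Ann. Statist.}, 53, 2025.
\bibitem[Billera et~al.(2001)]{BHV} L.~Billera, S.~Holmes and K.~Vogtmann.
Geometry of the space of phylogenetic trees. \emph{Adv. Appl. Math.}, 27, 2001.
\bibitem[Birg\'e(2006)]{Bir} L.~Birg\'e. Model selection via testing: an
alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H.
Poincar\'e Probab. Statist.}, 42, 2006.
\bibitem[Bridson and Haefliger(1999)]{BH} M.~Bridson and A.~Haefliger.
\emph{Metric Spaces of Non-Positive Curvature}. Springer, 1999.
\bibitem[Caponnetto and De~Vito(2007)]{CDV} A.~Caponnetto and E.~De~Vito. Optimal
rates for the regularized least-squares algorithm. \emph{Found. Comput. Math.},
7, 2007.
\bibitem[Dudley(1967)]{Dud} R.~Dudley. The sizes of compact subsets of Hilbert
space and continuity of Gaussian processes. \emph{J. Funct. Anal.}, 1, 1967.
\bibitem[D\"umbgen et~al.(2010)]{DGVW} L.~D\"umbgen, S.~van~de~Geer, M.~Veraar
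and J.~Wellner. Nemirovski's inequalities revisited. \emph{Amer. Math. Monthly},
117, 2010.
\bibitem[Forster and Warmuth(2002)]{FW} J.~Forster and M.~Warmuth. Relative
expected instantaneous loss bounds. \emph{J. Comput. System Sci.}, 64, 2002.
\bibitem[Heinrich(2001)]{Hei} S.~Heinrich. Multilevel Monte Carlo methods. In
\emph{Large-Scale Scientific Computing}. Springer, 2001.
\bibitem[Im and Kurisu(2026)]{IK} C.~J. Im and D.~Kurisu. Robust local Fr\'echet
regression: nonasymptotic theory and minimax optimality. arXiv:2610.23757, 2026.
\bibitem[J\'ez\'equel et~al.(2019)]{JGR} R.~J\'ez\'equel, P.~Gaillard and
A.~Rudi. Efficient online learning with kernels for adversarial large scale
problems. \emph{NeurIPS}, 2019.
\bibitem[Jin et~al.(2023)]{JLBY} J.~Jin, Y.~Lu, J.~Blanchet and L.~Ying. Minimax
optimal kernel operator learning via multilevel training. \emph{ICLR}, 2023.
arXiv:2209.14430.
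\bibitem[Li et~al.(2024)]{LMMG} Z.~Li, D.~Meunier, M.~Mollenhauer and A.~Gretton.
Towards optimal Sobolev norm rates for the vector-valued regularized
least-squares algorithm. \emph{J. Mach. Learn. Res.}, 25, 2024.
\bibitem[Miller et~al.(2015)]{MOP} E.~Miller, M.~Owen and J.~S. Provan.
Polyhedral computational geometry for averaging metric phylogenetic trees.
\emph{Adv. Appl. Math.}, 68, 2015.
\bibitem[Mourtada et~al.(2023)]{MVZ} J.~Mourtada, T.~Va\v{s}kevi\v{c}ius and
N.~Zhivotovskiy. Local risk bounds for statistical aggregation.
arXiv:2306.17151, 2023.
\bibitem[Owen and Provan(2011)]{OP} M.~Owen and J.~S. Provan. A fast algorithm
for computing geodesic distances in tree space. \emph{IEEE/ACM Trans. Comput.
Biol. Bioinform.}, 8, 2011. arXiv:0907.3942.
\bibitem[Petersen and M\"uller(2019)]{PM} A.~Petersen and H.-G. M\"uller.
Fr\'echet regression for random objects with Euclidean predictors. \emph{Ann.
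Statist.}, 47, 2019.
\bibitem[Robertson et~al.(1988)]{RWD} T.~Robertson, F.~Wright and R.~Dykstra.
\emph{Order Restricted Statistical Inference}. Wiley, 1988.
\bibitem[Sch\"otz(2022)]{Sch22} C.~Sch\"otz. Nonparametric regression in
nonstandard spaces. \emph{Electron. J. Stat.}, 16, 2022.
\bibitem[Sch\"otz(2026)]{Sch26} C.~Sch\"otz. Weighted power Fr\'echet means in
metric spaces with curvature bounded above. arXiv:2610.00501, 2026.
\bibitem[Seo et~al.(2026)]{SKK} J.~Seo, K.~Kim and J.~Kim. Semi-supervised kernel
ridge Fr\'echet regression. arXiv:2610.05388, 2026.
\bibitem[Sturm(2003)]{Stu} K.-T. Sturm. Probability measures on metric spaces of
nonpositive curvature. \emph{Contemp. Math.}, 338, 2003.
\bibitem[Tsybakov(2009)]{Tsy} A.~Tsybakov. \emph{Introduction to Nonparametric
Estimation}. Springer, 2009.
\bibitem[Vovk(2001)]{Vov} V.~Vovk. Competitive on-line statistics. \emph{Int.
Stat. Rev.}, 69, 2001.
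\end{thebibliography}

\clearpage
\appendix
\begin{center}\Large\bfseries Supplementary Materials\end{center}

\section*{Overview}

Appendix~\ref{app:prelim} fixes conventions and records standard inequalities.
Appendix~\ref{app:tech} analyzes one level, constructs the resolutions, and
prepares the lower bounds. Appendix~\ref{app:proofs} deduces the results of the
main text.

\section{Conventions and Preliminaries}\label{app:prelim}

Implied constants do not depend on $n$, $N$ or the level $l$. Balls of the source
norm are closed in $L^2(\bbP_X)$, by Fatou's lemma.

\paragraph{Separability.}
We require each class $\{\psi^l_t:t\in\fT\}$ to have a countable subclass with the
following property: every member $g$ is a pointwise limit of functions $g_j$ from
the subclass, with $Hg_j\to Hg$ on $\cX_0$. The suprema below are then countable
suprema. The property holds for the contrasts themselves, by continuity in $t$,
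(M1) and dominated convergence. It also holds for subsets of a finite-dimensional
space of conditionally integrable functions. Every class we construct is of one
of these two types.

\paragraph{Measurable selection.}
Whenever we use rule (A), $\widehat M(\cdot,x)$ is continuous and equals
$d^2(y,y_*)+O(1+d(y,y_*))$, because the weights sum to one. Its infimum is
therefore finite and can be computed over a fixed dense sequence. The first term
of that sequence within $1/n$ of the infimum is a measurable solution. Rule (B)
is treated in Lemma~\ref{lem:chain}.

\paragraph{Noise constants.}
Let $F$ map $\cY$ into a Hilbert space. Independent centered vectors are
orthogonal in $L^2$, so
\begin{equation}\label{eq:hilbert}
 \Gamma(\{\langle u,F\rangle:\|u\|\le1\})^2
 \le\sup_{x\in\cX_0}\E[\|F(Y)\|^2\mid X=x].
\end{equation}
Nemirovski's inequality \citep{DGVW} states that
$\E\|\sum_iZ_i\|_\infty^2\le C\log(2K)\sum_i\E\|Z_i\|_\infty^2$ for independent
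centered $Z_i\in\R^K$, with a universal $C$. Under (M1) it gives
\begin{equation}\label{eq:nem}
 \Gamma(\operatorname{absconv}\{g_1,\dots,g_K\})
 \lesssim\sqrt{\log(2K)}\,\max_j\|g_j\|_*,
\end{equation}
where $\operatorname{absconv}$ is the absolutely convex hull. Adding constants to
functions changes neither $\Gamma$ nor $\dot H$.

\section{Technical Results}\label{app:tech}

\subsection{Uniform error at one level}

\begin{lemma}\label{lem:level}
Assume (K1). Let $\mathcal F$ be a separable class with $\Gamma(\mathcal F)\le w$.
Suppose the functions $\dot Hg$, $g\in\mathcal F$, are bounded by $w$, have source
norm at most $B$, and span a space of dimension at most $k\le\infty$. Then for
every $\xi>0$,
\[
 \Big\|\sup_{g\in\mathcal F}\Big|\sum_{i=1}^na_i^\xi(X_0)g(Y_i)-Hg(X_0)\Big|
 \Big\|_{L^2}
 \le B\sqrt{\Lambda_k(\xi)}+4w\sqrt{\frac{1+\cN(\xi)}{n+1}} .
\]
\end{lemma}

\begin{proof}
Form $\mathbf S$ at the query $X_0$. It satisfies
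$0\preceq\mathbf S\preceq\mathbf I$ and $\mathbf S\mathbf1=\mathbf1$. Permuting
$X_0,\dots,X_n$ permutes its rows and columns.

\emph{Leverage.} Let $\widehat T$ be the centered empirical covariance of
$K^0_{X_0},\dots,K^0_{X_n}$, and let $F(u):=u/(u+\xi)$. Then
$\tr\mathbf S=1+\tr F(\widehat T)$ and $\E\widehat T\preceq T$. Since $F$ is
concave and increasing, Jensen's inequality gives, for each unit vector $e$,
\[
 \E\langle e,F(\widehat T)e\rangle\le\E F(\langle e,\widehat Te\rangle)
 \le F(\langle e,Te\rangle).
\]
Sum over a complete eigenbasis of $T$. By exchangeability,
\begin{equation}\label{eq:lev}
 \E S_{00}=\frac{\E\tr\mathbf S}{n+1}\le\frac{1+\cN(\xi)}{n+1}.
\end{equation}

\emph{Decomposition.} For a function $f$ on $\cX$, put
$\mathbf f:=(f(X_i))_{i=0}^n$ and $Z(f):=((\mathbf I-\mathbf S)\mathbf f)_0$. With
$h=\dot Hg$ and $a_i=a_i^\xi(X_0)$, the error equals
\begin{equation}\label{eq:decomp}
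 \sum_{i=1}^na_i\{g(Y_i)-Hg(X_i)\}
 +S_{00}\Big\{\frac1n\sum_{i=1}^nh(X_i)-h(X_0)\Big\}-Z(h).
\end{equation}
From $\mathbf S^2\preceq\mathbf S$ we get
$\|a\|_2\le\sqrt{S_{00}}+S_{00}/\sqrt n\le2\sqrt{S_{00}}$. Conditioning on the
covariates shows that the supremum of the first term has $L^2$ norm at most
$2w(\E S_{00})^{1/2}$. The second term is at most $2w\sqrt{S_{00}}$ in absolute
value. By \eqref{eq:lev}, it remains to bound $\sup_g|Z(\dot Hg)|$.

\emph{One function.} Let $f=\sum_jc_j\phi_j$. The minimum value of the ridge
objective is
\begin{equation}\label{eq:var}
 \frac{\mathbf f^\top(\mathbf I-\mathbf S)\mathbf f}{n+1}
 =\min_{c,u}\Big\{\frac1{n+1}\sum_{i=0}^n
   \big(f(X_i)-c-\langle u,K^0_{X_i}\rangle\big)^2+\xi\|u\|^2\Big\}.
\end{equation}
Use exchangeability, the inequality
$(\mathbf I-\mathbf S)^2\preceq\mathbf I-\mathbf S$, and the choice $c=0$,
$u=\sum_j\sqrt{\lambda_j}\,c_je_j/(\lambda_j+\xi)$. They give
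\begin{equation}\label{eq:onef}
 \E Z(f)^2=\frac{\E\|(\mathbf I-\mathbf S)\mathbf f\|^2}{n+1}
 \le\sum_jc_j^2\frac{\xi}{\lambda_j+\xi}
 \le\sum_j\frac{c_j^2}{\lambda_j^r}(\lambda_j\wedge\xi)^r .
\end{equation}
The last step uses $\lambda^r\xi^{1-r}\le\lambda+\xi$.

\emph{The whole class.} Let $(f_b)$ be a $\|\cdot\|_r$-orthonormal basis of the
closed span of the $\dot Hg$. It has at most $k$ elements. By \eqref{eq:onef},
$Z$ is a bounded linear map from this span into $L^2$. Cauchy--Schwarz therefore
gives $Z(\dot Hg)^2\le B^2\sum_bZ(f_b)^2$ almost surely, simultaneously for all
$g$ in the countable subclass. Put
$\pi_j:=\lambda_j^{-r}\sum_b\langle f_b,\phi_j\rangle_{L^2}^2$. Bessel's
inequality gives $\pi_j\le1$, and $\sum_j\pi_j\le k$. The sequence
$(\lambda_j\wedge\xi)^r$ is nonincreasing, so
\[
 \sum_b\E Z(f_b)^2\le\sum_j\pi_j(\lambda_j\wedge\xi)^r\le\Lambda_k(\xi).
 \qedhere
\]
\end{proof}

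\begin{remark}[Pooled spectral features]\label{rem:pooled}
Let $\overline K$ and $\widehat T_N$ be the mean and centered covariance of
$K^0_{X_0},\dots,K^0_{X_N}$. Let $\Pi$ project onto the eigenspaces of
$\widehat T_N$ with eigenvalue above $\xi$, and build $\mathbf K$ from the
features $\Pi K^0_{X_i}$. Exchangeability is preserved and $\tr\mathbf S$ can only
decrease. In \eqref{eq:var}, keep $u$ and take
$c=\langle u-\Pi u,\overline K\rangle$. Each residual gains the term
$\langle u-\Pi u,K^0_{X_i}-\overline K\rangle$. By exchangeability, its second
moment is $\E\langle u-\Pi u,\widehat T_N(u-\Pi u)\rangle\le\xi\|u\|^2$. Hence
Lemma~\ref{lem:level} holds with $3\Lambda_k$ in place of $\Lambda_k$.
\end{remark}

\subsection{Resolutions of the response spaces}

In this subsection (M1), (M2) and (R1a) are in force.

\begin{lemma}[Distributions]\label{lem:wass}
If $\mathcal W$ has an atomless source point, the resolution dimension is at most
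$2$.
\end{lemma}

\begin{proof}
Identify $\mathcal W$ isometrically with the nondecreasing $[0,1]$-valued
functions in $L^2(0,1)$. Then $m_\oplus(x)=\E[Y\mid X=x]$. Let $P_l$ average over
the dyadic intervals of length $2^{-l}$. Put $Q_0:=P_0$ and $Q_l:=P_l-P_{l-1}$,
and define
\begin{equation}\label{eq:haar}
 D_0(y,v):=\|y\|^2-2\langle y,Q_0v\rangle,\qquad
 D_l(y,v):=-2\langle y,Q_lv\rangle\quad(l\ge1).
\end{equation}
With $u=(y-z)/\|y-z\|$ we have $\psi^l_{z,y}(v)=-2\langle u,Q_lv\rangle$, plus a
constant when $l=0$. These functions sum to $\psi_{z,y}$, and $k_l\le2^l$.

The oscillations of $v\in\mathcal W$ over disjoint intervals sum to at most one.
Hence $\|v-P_lv\|^2\le2^{-l}$ and $\|Q_lv\|^2\le2^{1-l}$. Together with
\eqref{eq:hilbert}, this gives (L1) and (L3) with $w_l\lesssim2^{-l/2}$.

For (L2) it suffices to prove
\begin{equation}\label{eq:alldir}
 2\,\|\langle u,m_\oplus-\E Y\rangle\|_r\le B_r\|u\|
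 \qquad\text{for all }u\in L^2(0,1),
\end{equation}
and to apply it to $Q_lu$. Let $z$ be the quantile function of an atomless source
point $\mu$. Let $g$ be Lipschitz on $[0,1]$ with $g(0)=g(1)=0$. For small
$\epsilon>0$, the function $z+\epsilon\,g\circ z$ lies in $\mathcal W$, so
\eqref{eq:alldir} holds for $u=g\circ z$. Since $\mu$ has no atoms, such $g$ are
dense in $L^2(\mu)$, and $g\mapsto g\circ z$ is an isometry onto $L^2(0,1)$.
Source balls are closed, so \eqref{eq:alldir} follows. Take $\theta=2^{-1/2}$.
\end{proof}

\begin{lemma}[Cones over graphs]\label{lem:cone}
Let $\cY$ be the Euclidean cone over a finite metric graph $\mathcal L$ with no
cycle shorter than $2\pi$. The resolution dimension is at most $\nu$ for every
$\nu>1$.
\end{lemma}

\begin{proof}
Let $o$ be the apex and $|y|:=d(o,y)$. Then $d^2(y,v)=|y|^2+|v|^2+g_y(v)$, where
\[
 g_y(v):=-2|y||v|\cos\{\pi\wedge d_{\mathcal L}(y/|y|,v/|v|)\}.
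\]
Subdivide $\mathcal L$ so that its edges have length at most $\pi/2$. At level
$l$, cut each edge into $2^l$ equal arcs and put $h:=2^{-l}$. This divides $\cY$
into $O(2^l)$ flat sectors of angle $\asymp h$. An isolated vertex gives a ray,
which we treat as a degenerate sector.

For a positively homogeneous function of $y$, let $I_l$ be the interpolant that
is linear on each sector and exact on the bounding rays. Define
\[
 D_0(y,\cdot):=|y|^2+(I_0g)_y,\qquad
 D_l(y,\cdot):=(I_lg)_y-(I_{l-1}g)_y\quad(l\ge1).
\]
Then $k_l\lesssim2^l$.

\emph{Size.} Fix $v$. Along an edge, the truncated graph distance to $v/|v|$ is
piecewise linear, with slope $\pm1$ wherever it is below $\pi$. An interior kink
at a value in $(0,\pi)$ would give two shortest paths, and hence a cycle shorter
than $2\pi$. Kinks thus occur only at the values $0$ and $\pi$, where the sine
vanishes. The cosine $c$ of this distance is therefore $C^1$ and piecewise
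smooth, with $c''+c\in\{0,-1\}$.

On a sector of angle $\vartheta\le\pi/2$, write
$g_y(v)-(I_lg)_y(v)=|y|f(\varphi)$ in polar coordinates. The function $f$
vanishes at both ends. Also $|f''+f|\le2|v|$, because the angular part of a linear
function solves $f''+f=0$. From
$\|f\|_\infty\le\vartheta^2\|f''\|_\infty/8\le\|f''\|_\infty/2$ we get
$\|f''\|_\infty\le4|v|$, so $|f|+|f'|\lesssim h|v|$.

A geodesic is a finite union of segments in sectors. Hence
$y\mapsto g_y(v)-(I_lg)_y(v)$ is $O(h|v|)$-Lipschitz on $\cY$, and
$y\mapsto g_y(v)$ is $O(|v|)$-Lipschitz. This proves (L1) with sizes
$O(2^{-l})$.

\emph{Noise.} On each sector, $D_l$ (without the term $|y|^2$) has a gradient that
is constant in $y$. Its coordinates are functions of $v$ with $\|\cdot\|_*$-norm
$O(2^{-l})$. Integrating along the geodesic shows that $\psi^l_t$ is a constant
plus an element of twice their absolutely convex hull. By \eqref{eq:nem}, (L3)
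holds with $w_l\lesssim2^{-l}\sqrt{l+1}$.

\emph{Source norm.} Put $G(y):=\dot Hg_y$ and fix $z\in m_\oplus(\cX_0)$. The map
$G$ is positively homogeneous, and (R1a) states that
\begin{equation}\label{eq:base}
 \|G(y)-G(z)\|_r\le B_rd(y,z)\qquad(y\in\cY).
\end{equation}
In particular $\|G(z)\|_r\le B_r|z|$. Since $I_l$ commutes with $\dot H$, (L2)
follows once we show
\begin{equation}\label{eq:stable}
 \|I_lG(y)-I_lG(z)\|_r\lesssim d(y,z).
\end{equation}

Write $y=ap+a'p'$, where $a,a'\ge0$ and $p,p'$ are the unit vectors bounding its
sector. Then $I_lG(y)$ is a convex combination of $G((a+a')p)$ and $G((a+a')p')$.
Both arguments lie within $O(h|y|)$ of $y$. By \eqref{eq:base},
\[
 \|I_lG(y)-G(z)\|_r\lesssim d(y,z)+h|z|.
\]
Applying this at $y$ and at $z$ proves \eqref{eq:stable} when $d(y,z)\ge h|z|$.

Now let $d(y,z)<h|z|$. Consider a sector that meets the geodesic from $z$ to $y$,
with bounding unit vectors $p,p'$. The points $|z|p$ and $|z|p'$ lie within
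$O(h|z|)$ of $z$. Homogeneity and \eqref{eq:base} give
$\|G(p)-G(p')\|_r\lesssim h$ and $\|G(p)+G(p')\|_r\lesssim1$. The vectors $p-p'$
and $p+p'$ are orthogonal, with lengths $\asymp h$ and $\asymp1$; on a ray only
the second is needed. Thus $I_lG$ has norm $O(1)$ as a linear map on this sector.
Summing along the geodesic proves \eqref{eq:stable}. Take $\theta=2^{-1/\nu}$.
\end{proof}

\begin{lemma}[Chaining a generating class]\label{lem:chain}
Let $\mathcal G$ be a class of Borel functions of finite $\|\cdot\|_*$-norm, with
covering numbers $O(\epsilon^{-\nu_0})$ in that norm, and with
$\|\dot Hg\|_r\le B_r$ for $g\in\mathcal G$. Let $\mathcal K$ be its closed
absolutely convex hull. Suppose that, for some $A_0$, each $\psi_{z,y}$ is a
constant plus an element of $A_0\mathcal K$. Then the resolution dimension is at
most $\nu$ for every $\nu>\nu_0$.
\end{lemma}

\begin{proof}
Take $2^{-l}$-nets $\mathcal G_l\subset\mathcal G$ of size $O(2^{l\nu_0})$, with
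nearest-point maps $\pi_l$. Put $\mathcal K_0:=\operatorname{absconv}\mathcal G_0$
and
\[
 \mathcal K_l:=\operatorname{absconv}\{\pi_lg-\pi_{l-1}g:g\in\mathcal G\}
 \quad(l\ge1).
\]
Each $\mathcal K_l$ is compact, with radius $O(2^{-l})$, dimension
$O(2^{l\nu_0})$ and $O(4^{l\nu_0})$ generators. The sum $\sum_l\mathcal K_l$ is
compact and absolutely convex. It contains $\mathcal G$, so it contains
$\mathcal K$.

For one orientation of each pair, write $\psi_{z,y}=\sum_l\psi^l_{z,y}$ with
$\psi^l_{z,y}\in A_0\mathcal K_l$, except that $\psi^0_{z,y}$ also carries the
constant $c_{z,y}$. Use the negatives for the other orientation. The series
converges in $\|\cdot\|_*$, so it commutes with $H$. Conditions (L1)--(L3) hold
with $B=2A_0B_r$, $k_l\lesssim2^{l\nu_0}$ and, by \eqref{eq:nem},
$w_l\lesssim2^{-l}\sqrt{l+1}$. Choose $\theta\in(1/2,1)$ with
$\theta^{-\nu}\ge2^{\nu_0}$.

It remains to solve rule (B) measurably. We can write
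$\widehat C(y,z;x)=c_{y,z}+\langle b_{y,z},V\rangle$. Here $V$ is the finite
vector of smoothed generators, which is measurable in the data and $x$, and the
vectors $b_{y,z}$ are uniformly bounded. Since $\psi_{y,z}(y_*)\le2d(z,y_*)$, we
have $\sup_yc_{y,z}<\infty$. The maps $V\mapsto\widehat G(z,x)$, indexed by $z$,
are therefore finite and uniformly Lipschitz. Such a family is separable under
locally uniform convergence. Hence one fixed sequence of points $z$ gives the same
infimum for every $V$. Select its first term within $1/n$ of the infimum.
\end{proof}

\begin{lemma}[Trees with $p$ taxa]\label{lem:bhv}
If all points of $\mathbb T_p$ are source points, the hypotheses of
Lemma~\ref{lem:chain} hold with $\nu_0=p-4$.
\end{lemma}

\begin{proof}
\emph{A formula for the distance.} Let $y$ be interior to a maximal orthant, which
has $p-3$ splits, and fix a tree $v$. Absent splits have length zero, and
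$|\cdot|$ is the Euclidean norm of a vector of lengths. Let $E$ be the splits of
$y$ that are incompatible with some split of $v$. Let $F$ be the splits of $v$
that are incompatible with some split of $y$.

Choose times $t_i\in(0,1)$, $i\in E\cup F$, with $t_e\le t_f$ whenever $e\in E$
and $f\in F$ are incompatible. They define a path from $y$ to $v$ as follows. Each
$e\in E$ shrinks linearly to zero on $[0,t_e]$, each $f\in F$ grows linearly from
zero on $[t_f,1]$, and all other lengths are affine on $[0,1]$. The constant-speed
geodesic is a path of this form
\citep[Theorems~2.3--2.4 and Section~4]{OP}. The energy of any path is at least
$d^2(y,v)$, with equality for the geodesic. Computing the energy with
$\tau_i=t_i/(1-t_i)$ gives
\begin{equation}\label{eq:bhv}
 d^2(y,v)=\sum_e(y_e-v_e)^2
 +\min_\tau\Big\{\sum_{e\in E}\frac{y_e^2}{\tau_e}+\sum_{f\in F}v_f^2\tau_f\Big\}.
\end{equation}
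The first sum is over all splits. The minimum is over positive $\tau$ with
$\tau_e\le\tau_f$ for incompatible pairs, and it is attained.

Freezing a minimizer $\tau$ gives a smooth majorant of $d^2(\cdot,v)$ that touches
it at $y$. The function $d^2(\cdot,v)$ is convex on the orthant, because
$\mathbb T_p$ is Hadamard. It is therefore differentiable at $y$, and for each
split $e$ of $y$,
\[
 g_{e,y}(v):=\partial_{y_e}\{d^2(y,v)-|y|^2\}
 =-2v_e+2\,\mathbf 1\{e\in E\}\,y_e/\tau_e .
\]
See also \citet{MOP} for this gradient. Let $\mathcal G$ consist of all the
functions $g_{e,y}$.

\emph{Covering numbers.} The next comparison adapts the max--min formula of
isotonic regression \citep{RWD}. Let $y,y'$ be interior to the same orthant, with
minimizers $\tau,\tau'$, and fix $e\in E$. Put
\[
 W:=\{i\in E\cup F:\tau_i\ge\tau_e,\ \tau_i'\le\tau_e'\}.
\]
This set contains $e$. If a constraint $\tau_i\le\tau_j$ is tight and $j\in W$,
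then $i\in W$. Thus lowering $\tau$ on $W$ by a small constant is feasible. By the
symmetric argument, raising $\tau'$ on $W$ is feasible. Write $y_W$ and $v_W$ for
the restrictions to $W\cap E$ and $W\cap F$. First-order optimality gives
\[
 |v_W|^2\le\sum_{i\in W\cap E}\frac{y_i^2}{\tau_i^2}\le\frac{|y_W|^2}{\tau_e^2},
 \qquad
 |v_W|^2\ge\sum_{i\in W\cap E}\frac{(y_i')^2}{(\tau_i')^2}
 \ge\frac{|y_W'|^2}{(\tau_e')^2}.
\]
It follows that $y_e'/\tau_e'\le|v|$ and
\[
 \frac{y_e'}{\tau_e'}-\frac{y_e}{\tau_e}
 \le|v_W|\Big(\frac{y_e'}{|y_W'|}-\frac{y_e}{|y_W|}\Big).
\]
Introduce the $p-4$ angles $\varphi_i:=\arctan(y_i/y_e)$, $i\ne e$. The ratio
\[
 \frac{y_e}{|y_W|}=\Big(1+\sum_{i\in W\cap E,\ i\ne e}\tan^2\varphi_i\Big)^{-1/2}
\]
has all partial derivatives bounded by one in absolute value. Exchanging the roles
of $y$ and $y'$, we obtain
\[
 |g_{e,y}(v)|\le4|v|,\qquad
 |g_{e,y}(v)-g_{e,y'}(v)|\le2|v|\sum_{i\ne e}|\varphi_i-\varphi_i'|.
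\]
Both bounds are immediate when $e\notin E$, so they hold for all $v$. There are
finitely many orthants and splits. Hence $\mathcal G$ has covering numbers
$O(\epsilon^{-(p-4)})$, and $\mathcal K$ is compact.

\emph{Generation and source norm.} Put $f_y:=d^2(y,\cdot)-|y|^2$. Integrating the
gradient along a segment shows that
$f_y-f_{y'}\in\sqrt{p-3}\,d(y,y')\,\mathcal K$ for $y,y'$ interior to one
orthant. Compactness of $\mathcal K$ and continuity of $d$ extend this to closed
orthants. Summing along a geodesic extends it to all pairs, so
$A_0=\sqrt{p-3}$ works.

Finally, $g_{e,y}$ is a pointwise limit of quotients $(f_{y'}-f_y)/d(y,y')$. These
are bounded in $\|\cdot\|_*$ and differ from contrasts by constants. Dominated
convergence and the closedness of source balls give
$\|\dot Hg_{e,y}\|_r\le B_r$.
\end{proof}

\subsection{A hypercube of models}

Use the design of Section~3. If $s$ is a power of two, the first $\log_2s$
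coordinates of $X$ define $s$ \emph{cells} of equal mass. The centered functions
that are constant on cells are spanned by $\phi_1,\dots,\phi_{s-1}$. Thus
$\|f-\E f(X)\|_r^2\le s^\alpha\E f(X)^2$ for every cellwise constant $f$.

Let $u_1,\dots,u_k$ be orthonormal vectors. Give each cell $c$ an index $j(c)$,
using each index at most $\lceil s/k\rceil$ times. For $\omega\in\{-1,1\}^s$ and
$\delta>0$, set $\mu_\omega:=\delta\omega_cu_{j(c)}$ on cell $c$. For every unit
vector $u$,
\begin{equation}\label{eq:cube}
 \|2\langle u,\mu_\omega-\E\mu_\omega(X)\rangle\|_r^2
 \le4s^\alpha\delta^2\frac{\lceil s/k\rceil}s
 \le\frac{8s^\alpha\delta^2}{k\wedge s}.
\end{equation}

\begin{lemma}\label{lem:assouad}
Suppose one of the following holds.
\begin{enumerate}[label=(\arabic*),leftmargin=*,itemsep=0.1em]
\item $\cY$ is a closed convex subset of a Hilbert space that contains
$\pm wu_1,\dots,\pm wu_k$, with $0<w\le1$ and $y_*=0$.
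\item $k=1$, and $\cY$ is a Hadamard space with a geodesic of length
$2w\in(0,1]$ starting at $y_*$.
\end{enumerate}
Then for every power of two $s$,
\[
 \mathfrak M_{n,N}(\cY)\ge\tfrac1{32}
 \min\{(k\wedge s)s^{-\alpha},\ w^2s/n,\ w^2\}.
\]
\end{lemma}

\begin{proof}
We use Assouad's method \citep{Tsy}. Let $16\delta^2$ be the minimum in the
statement. In case (2), identify the geodesic with $[-w,w]$ and take $u_1=1$. On
cell $c$, let $Y=\pm wu_{j(c)}$ with probabilities $(1\pm\omega_c\delta/w)/2$.
Then $m_\oplus=\mu_\omega$.

On the support of $Y$, each contrast is a constant plus $2\langle u,\cdot\rangle$
with $\|u\|\le1$. This is immediate in case (1). In case (2) it follows from the
quadruple inequality $|\psi_t(v)-\psi_t(v')|\le2d(v,v')$ of Hadamard spaces
\citep{Stu}. By \eqref{eq:cube} and \eqref{eq:hilbert}, all these laws belong to
$\mathcal P(\cY)$.

Let $\omega$ and $\omega'$ differ only on cell $c$, and put
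$\eta:=\delta/w\le1/4$. The covariates have the same law in both models. The
Kullback--Leibler divergence between the two samples is therefore
\[
 \frac ns\,\eta\log\frac{1+\eta}{1-\eta}\le\frac{8n\eta^2}{3s}\le\frac16 .
\]
By Pinsker's inequality, their total variation distance is at most $1/2$. On cell
$c$ we have $d^2(y,\mu_\omega)+d^2(y,\mu_{\omega'})\ge2\delta^2$ for all $y$.
Hence the two expected losses on this cell sum to at least $\delta^2/s$. Averaging
over $\omega$ and summing over cells gives risk at least $\delta^2/2$.
\end{proof}

\section{Proofs of the Main Results}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $R:=\sup_{t\in\fT}|\widehat C(t;X_0)-H\psi_t(X_0)|$. Apply
Lemma~\ref{lem:level} to each level $l\le J$ and (L1) to the remaining levels.
This gives $\|R\|_{L^2}\le4\rho_n$.

Suppress the argument $X_0$ and put $D:=d(\widehat m,m_\oplus)$. We claim that
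\begin{equation}\label{eq:basic}
 \Delta_\oplus(\widehat m)\le UD+1/n,\qquad U:=2R+1/n.
\end{equation}
We may assume $D>0$, so that
$\Delta_\oplus(\widehat m)\le D\{\widehat C(m_\oplus,\widehat m)+R\}$. Under rule
(A),
$D\,\widehat C(m_\oplus,\widehat m)=\widehat M(\widehat m)-\widehat M(m_\oplus)
\le1/n$. Under rule (B), antisymmetry and $H\psi_{m_\oplus,y}\ge0$ give
$\widehat G(m_\oplus)\le R$. Hence
$\widehat C(m_\oplus,\widehat m)\le\widehat G(\widehat m)\le R+1/n$. In both cases
\eqref{eq:basic} follows.

We pass to distances with the escape argument of \citet{SKK}. Let
$\beta:=\beta_M\vee2$. If $D<1\wedge\eta_M$, then
$\Delta_\oplus(\widehat m)\ge c_MD^\beta$. If $D\ge4\sigma_*$, Minkowski's
inequality and $M_\oplus(m_\oplus)\le\sigma_*^2$ give
$\Delta_\oplus(\widehat m)\ge D^2-2\sigma_*D\ge D^2/2$. Between these ranges,
$\Delta_\oplus$ is bounded below by (M3). Thus
$\Delta_\oplus(\widehat m)\ge c_0(D^\beta\wedge D^2)$ for some $c_0>0$.

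If $UD\ge1/n$, then \eqref{eq:basic} gives $D^{\beta-1}\wedge D\le2U/c_0$.
Otherwise it gives $D^\beta\wedge D^2\le2/(c_0n)$. Therefore
\[
 D^2\le C\big(U^{2/(\beta-1)}+U^2+n^{-2/\beta}\big).
\]
We have $\|U\|_{L^2}\le9\rho_n$ and $2/(\beta-1)\le2$. Also
$n^{-2/\beta}\le n^{-1/(\beta-1)}\le\rho_n^{2/(\beta-1)}$. Jensen's inequality
yields $\E D^2\le C(\rho_n^{2/(\beta-1)}+\rho_n^2)$, which implies the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:one}]
Take $\psi^0=\psi$ and $\psi^l=0$ for $l\ge1$. For $z\in m_\oplus(\cX_0)$,
Minkowski's inequality gives $d(z,y_*)\le2\sigma_*$. The triangle inequality gives
$|\psi_{z,y}(v)-d(y,z)|\le2d(z,v)$. Hence $|\dot H\psi_t|\le12\sigma_*$.
Conditions (L1)--(L3) hold with $B=B_r$, $k_0=\infty$, $w_0=C_M\vee12\sigma_*$, and
$w_l=0$ for $l\ge1$.

For $\xi=n^{-1/r}$ and any $s\ge1$,
\[
 \Lambda_\infty(\xi)=\sum_j(\lambda_j^r\wedge n^{-1})
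 \le\frac sn+\sum_{j>s}\lambda_j^r,\qquad
 \frac{\cN(\xi)}n\le\frac1n\sum_j\Big(1\wedge\frac{\lambda_j}\xi\Big)^r
 =\Lambda_\infty(\xi).
\]
Substitute these bounds into \eqref{eq:rho}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
For real $s\ge1$ we have $\cN(s^{-q})\lesssim s$ and
$\Lambda_k(s^{-q})\le ks^{-\alpha}$. If $\alpha>1$, also
$\Lambda_\infty(s^{-q})\lesssim s^{1-\alpha}$. Put $u:=\theta^l$, and let $E_l$ be
the square of the $l$th term in braces in \eqref{eq:rho}. The two choices in
\eqref{eq:tuning} give
\begin{align}
 s_l=(nu^{-2-\nu})^{1/(\alpha+1)}:\quad
 E_l&\lesssim u^{-\nu}s_l^{-\alpha}+\frac{u^2s_l}n
 =2n^{-\frac\alpha{\alpha+1}}u^{\frac{2\alpha-\nu}{\alpha+1}},\label{eq:E1}\\
 s_l=(nu^{-2})^{1/\alpha}:\quad
 E_l&\lesssim s_l^{1-\alpha}+\frac{u^2s_l}n
 =2(u^2/n)^{\frac{\alpha-1}\alpha}.\label{eq:E2}
\end{align}
By the choice of $J$, we have $n^{-1/2}+\sum_{l>J}w_l\lesssim n^{-\gamma/2}$. It
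remains to sum $\sqrt{E_l}$ over $l\le J$.

In regime (I) with $\nu<2\alpha$, the bounds \eqref{eq:E1} decrease geometrically
from order $n^{-\alpha/(\alpha+1)}$. If $\nu=2\alpha$, they are constant in $l$,
and there are $O(\log(en))$ levels.

In regime (II), the bounds \eqref{eq:E1} increase geometrically while
$u\ge n^{-\alpha/(\nu+2)}$. At that value of $u$ they have order
$n^{-2\alpha/(\nu+2)}$.

In regime (III), put $u_*:=n^{-1/(\nu\alpha-2)}$. The bounds \eqref{eq:E1}
increase geometrically as $u$ decreases to $u_*$, and the bounds \eqref{eq:E2}
decrease geometrically after that. At $u_*$ both choices equal $u_*^{-\nu}$, and
both bounds have order $u_*^{\nu(\alpha-1)}=n^{-\gamma}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:spaces}]
For (a), use the single level of Corollary~\ref{cor:one}. The contrasts are affine
functions with gradient of norm two. Hence $k_0$ is at most the ambient dimension,
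and (R2) follows from \eqref{eq:hilbert}.

Part (b) is Lemma~\ref{lem:wass}, and part (c) is Lemma~\ref{lem:cone}. The space
$\mathbb T_4$ is the cone over three points. The space $\mathbb T_5$ is the cone
over the Petersen graph with edges of length $\pi/2$ \citep{BHV}, whose shortest
cycle has length $5\pi/2$.

Part (d) combines Lemmas~\ref{lem:chain} and~\ref{lem:bhv}. For (e), apply
Lemma~\ref{lem:chain} to the class in the statement.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:scalar}]
All four types of space are Hadamard \citep{BH,BHV}, so (M3) holds with
$\beta_M=2$. In each stated range, Proposition~\ref{prop:spaces} provides some
$\nu<2\alpha$. Apply Theorem~\ref{thm:rate}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Use case (2) of Lemma~\ref{lem:assouad} with fixed $w$ and
$s\asymp n^{1/(\alpha+1)}$.

(ii) For the upper bound, use \eqref{eq:haar} with $Q_l$ the projection onto block
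$l$. Every unit vector of that block is the direction of a contrast based at $0$,
so (L2) holds with $k_l=\lceil2^{l\nu}\rceil$. Conditions (L1) and (L3) hold with
$w_l\lesssim2^{-l}$, by \eqref{eq:hilbert}. The constants are uniform over
$\mathcal P(\cY_\nu)$, and Theorem~\ref{thm:rate} applies.

For the lower bound, regime (I) follows from (i). In the other regimes, apply case
(1) of Lemma~\ref{lem:assouad} to one block, where $w=2^{-l-1}$ and
$k\asymp w^{-\nu}$.

In regime (II), take $w\asymp n^{-\alpha/(\nu+2)}$ and $s\asymp n$. The condition
$\nu(\alpha-1)\le2$ gives $k\lesssim s$. All three terms of the minimum then have
order $n^{-2\alpha/(\nu+2)}$.

In regime (III), take $w\asymp n^{-1/(\nu\alpha-2)}$ and $s\asymp k$. The
condition $\nu(\alpha-1)>2$ gives $s\lesssim n$. Then
$s^{1-\alpha}\asymp w^2s/n\asymp n^{-\gamma}$, and $w^2\gtrsim n^{-\gamma}$.

(iii) Use case (1) with $w=1$ and $k=s\asymp n^{1/(\alpha\vee1)}$. The matching
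upper bound is Corollary~\ref{cor:one} if $\alpha>1$, and boundedness of the ball
otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weighted}]
Work with quantile functions in $L^2(0,1)$. Since the weights sum to one,
$\widehat m(x)$ is the projection of $\sum_ia_i(x)Y_i$ onto the closed convex set
$\mathcal W$.

Put $b:=\max\{2\alpha/3,\alpha-1\}$, so that $\gamma_1=b/(b+1)$. Let $s$ be the
largest power of two not exceeding $n^{1/(b+1)}$, and set
\[
 k:=\lfloor s^{1\wedge(\alpha/3)}\rfloor,\qquad \delta^2:=ks^{-\alpha}/25 .
\]
Then $k\le s$, $\delta\le1/(5k)$, and $\delta^2\asymp s/n\asymp n^{-\gamma_1}$.
The event $\mathcal A:=\{\|a(X_0)\|_2^2\ge s/(16n)\}$ depends only on the
covariates, so it has the same probability in every model.

\emph{Case 1: $\bbP(\mathcal A)\ge1/2$.} Let $Y_i$ be the point mass at
$1/2+\epsilon_i/4$, where the $\epsilon_i$ are fair signs independent of the
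covariates. This law belongs to $\mathcal P(\mathcal W)$. The error at $X_0$
equals $\min\{1/2,|\sum_ia_i\epsilon_i|/4\}$. Given the covariates, the fourth
moment of $\sum_ia_i\epsilon_i$ is at most $3\|a\|_2^4$. The Paley--Zygmund
inequality then gives $|\sum_ia_i\epsilon_i|\ge\|a\|_2/2$ with conditional
probability at least $3/16$. The error is therefore at least $\sqrt{s/n}/32$ with
probability at least $3/32$.

\emph{Case 2: $\bbP(\mathcal A)<1/2$.} Let $z_0(t):=t$ and
$u_j(t):=\sqrt2\sin(\pi jt)$ for $j\le k$. Consider the noiseless models
$Y=z_0+\mu_\omega(X)$. These are quantile functions, because
$\sqrt2\pi k\delta<1$ and each $u_j$ vanishes at $0$ and $1$. By \eqref{eq:cube},
the laws belong to $\mathcal P(\mathcal W)$.

By Chernoff's bound, some cell contains more than $2n/s$ labeled covariates with
probability at most $se^{-n/(3s)}$. This is below $1/4$ for large $n$. Thus, with
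probability at least $1/4$, no cell is that full and $\mathcal A$ fails. On this
event, averaging over uniform signs $\omega$ gives
\[
 \E_\omega\Big\|\sum_ia_iY_i-z_0\Big\|^2
 =\delta^2\sum_c\Big(\sum_{i:X_i\in c}a_i\Big)^2
 \le\delta^2\,\frac{2n}s\,\|a\|_2^2\le\frac{\delta^2}8 .
\]
By Markov's inequality, the norm is at most $\delta/2$ for at least half of all
$\omega$. Projection onto $\mathcal W$ is nonexpansive and fixes $z_0$, whereas
$\|m_\oplus(X_0)-z_0\|=\delta$. The error is then at least $\delta/2$. By Fubini's
theorem, for some fixed $\omega$ this happens with probability at least $1/8$.

In either case, some model has squared error at least $c'n^{-\gamma_1}$ at $X_0$
with probability at least $3/32$, where $c'>0$ depends only on $\alpha$. The
conditional probability of this event given the data is then at least $3/64$ with
probability at least $3/64$. For such data,
$\fR(\widehat m)\ge(3/64)\,c'n^{-\gamma_1}$.
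\end{proof}

\end{document}
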